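\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PR}{\ensuremath{\mathrm{P}_\R}}
\newcommand{\NPR}{\ensuremath{\mathrm{NP}_\R}}
\newcommand{\SOR}{\ensuremath{\mathrm{SO}_\R}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\Bad}{\mathrm{Bad}}

\title{Learning Real-Valued Queries with Guarantees in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descriptive complexity allows a learner to search a whole complexity class.
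Jordan and Kaiser used this to guarantee that, if a logical specification has a
solution in the class, their learner is correct from some unknown stage on.
For the classes \PR{} and \NPR, where models have real parameters, that
guarantee fails as stated.

In this paper we prove a stronger kind of guarantee for these two classes.
From a specification and a query outline we construct, in finite time, one
query with computable real constants. If any real values of the parameters
make the outline correct, then this query is correct on all inputs of all
sizes. When no outline is known, we obtain a learner that is correct from an
explicit stage on, and a learner whose number of mind changes grows more slowly
than any prescribed computable unbounded nondecreasing function.

For \NPR{} the results hold for all specifications. For \PR{} they hold
whenever each input has finitely many acceptable outputs of each size. We use
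Faltings' theorem to show that this condition cannot be dropped. We also show
that, for \PR, neither synthesis with algebraic constants nor a constant
number of mind changes is possible.
\end{abstract}

\section{Introduction}

Many learning methods fix the shape of a model and then search for its real
parameters. The model is meant for inputs of every size, but the search can
inspect only finitely many sizes. When can we be sure that the result is
correct on the others?

Jordan and Kaiser~\cite{JK16} study this question for models given by logical
queries. Their learner goes through a list of query shapes, called
\emph{outlines}. At stage $l$ it returns an instantiation of the first outline
that can meet the specification on structures of size $l$. Their main theorem
\cite[Theorem~2]{JK16} concerns uniform AC$^0$, NL, P, NP, \PR{} and \NPR. It
states that if the specification has a solution in one of these classes and the
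list covers the corresponding logic, then all hypotheses from some stage on are
solutions. No bound on that stage is given.

The argument discards each wrong outline at some finite size. This works when
an outline has finitely many instantiations, as it does for the four discrete
classes. With real parameters, an outline can fit every bounded range of sizes
and still have no correct instantiation, and the learner then stays with it
forever (Example~\ref{ex:count}). There is a second difficulty. A solution in
\PR{} or \NPR{} may use arbitrary real constants, so it is not clear that any
solution has a finite description.

We overcome both difficulties, and find that real parameters allow more than
convergence in the limit. For a given outline, \emph{the first hypothesis can
be made correct}. Our algorithm returns a query of the same logic whose
constants are computable reals, given by programs that approximate them. If the
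outline has a correct real instantiation, then the returned query is correct on
all inputs. It is even enough that the outline fits each bounded range of
sizes. For a whole list of outlines this gives two improvements. The stage from
which the learner is correct can be taken to be the position $k$ of the first
adequate outline. Alternatively, the learner can settle on a single solution
after at most $\log^* k$ mind changes, or $\alpha(k)$ for any computable
unbounded nondecreasing $\alpha$.

The idea is to let the constants carry the results of all future searches. The
parameters that work up to size $n$ form a decreasing sequence of semialgebraic
sets. While their dimension stays the same, approximate information is enough
to locate a point in them, and it can be written into digits. When the
dimension falls, exact numbers are needed. This happens at unpredictable times
but only boundedly often, so we can reserve room for those numbers in advance.

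These are statements about computability and about the unit-cost model of real
computation. The digits of our constants are expensive to compute, and we make
no claim of practical efficiency. We do not improve the four discrete cases.
For \PR{} we assume that the specification is \emph{finite-valued}. This
includes all tasks with relational outputs and all tasks with a unique
real-valued output. Without the assumption, a solvable specification may have
no solution with computable constants at all.

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:learn}
develops the construction and proves the main results,
Theorems~\ref{thm:syn} and~\ref{thm:learn}. Section~\ref{sec:appl} gives
applications and three impossibility results.

\subsection{Related Work}

The framework of queries, outlines and specifications is that of~\cite{JK16}.
Identification in the limit goes back to Gold~\cite{G67}. General convergence
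results for synthesis are due to Jha and Seshia~\cite{JS17} and to L\"oding,
Madhusudan and Neider~\cite{LMN16}. The Occam learners of~\cite{LMN16} already
repair the theorem of~\cite{JK16} when some solution has algebraic constants:
one enumerates instantiations instead of outlines. This gives convergence only
in the limit, and it does not reach solutions with other constants. Barzdin and
Freivalds~\cite{BF72} obtained logarithmic bounds for learning enumerable
classes of functions from examples. Our learner, like the uniform learning
procedure of~\cite{JK16}, has access to the specification. Recent work on
fitting formulas to finite samples~\cite{KM22,BM26} and on synthesis for real
arithmetic with a fixed number of variables~\cite{ACGJ26} does not address
correctness on all input sizes.

Our tools come mostly from real complexity theory. Machines whose constants
work only up to a given size were introduced by Michaux~\cite{M94} and studied
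in~\cite{CK99,BMM00}. This is the closest earlier work on our decreasing sets.
Over algebraically closed fields of characteristic zero, constants can be
eliminated from machines for decision problems that are definable without
them~\cite{BCSS98,K97}. Lemma~\ref{lem:simulate} adapts two ideas used there:
computing modulo a minimal polynomial (see~\cite{CK99} for the ordered case)
and the test sequences of Heintz and Schnorr~\cite{HS80}. Storing Boolean
advice in a real is standard~\cite{SS94}. Splitting rapidly growing blocks of
digits between two reals appears in Erd\H{o}s~\cite{E62}, and a real that is
zero unless some event occurs is a familiar device of constructive analysis.
To our knowledge, the finite-time guarantee and the limits proved here are new.

\section{Background in Logic and Real Computation}
\label{sec:background}

An \emph{$\R$-structure} has an ordered universe $\{0,\dots,n-1\}$, together
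with relations, distinguished elements and real-valued functions. We call $n$
its \emph{size} and make the usual assumption that $n\ge2$. A structure is
coded by a real vector that lists its size and its tables. We use the logics
FFP (functional fixed-point logic) and \SOR{} (second-order logic) as
in~\cite{GM96,JK16}. Division by zero and an unbounded supremum have value $0$.

A \emph{machine} is a Blum--Shub--Smale machine~\cite{BCSS98}, with arithmetic
operations and sign tests at unit cost. Its built-in constants are rational,
and any other constants are passed as extra arguments. It is \emph{clocked} if
it comes with an explicit time bound polynomial in $n$. The words
\emph{algorithm}, \emph{program} and \emph{computable} refer to Turing
machines. To \emph{construct a computable real} is to output a program that,
given $j$, returns a rational within $2^{-j}$ of it.

\subsection{Queries}

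A \emph{query} maps structures to structures. It has a dimension $m$, a formula
selecting the $m$-tuples that form the new universe, and a definition for each
output symbol. Queries may contain arbitrary real constants.

In an \emph{FFP query} the definitions are FFP formulas and terms. In an
\emph{existential query} they are existential \SOR{} formulas, and a real-valued
function is defined by a formula for its graph.\footnote{Terms alone cannot
define a function such as $\sqrt{|x|}$, although its graph is in \NPR.}
If the formulas do not define a structure on some input, the query is undefined
there. A map is in \PR{} if a clocked machine with finitely many real constants
computes it. It is in \NPR{} if it can be given as in an existential query,
with \NPR{} predicates in place of the formulas.

\begin{fact}[Gr\"adel and Meer~\cite{GM96}]\label{fact:capture}
On ordered $\R$-structures, FFP captures polynomial time over $\R$, and
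existential \SOR{} captures \NPR.
\end{fact}

The translations behind this fact are direct simulations. They are effective
and treat real constants as symbols whose values do not matter. We therefore
pass freely between FFP queries and clocked machines with the same constants.

\subsection{Outlines}

An \emph{outline} $q$ is a query with placeholders $w_1,\dots,w_d$ for real
constants. For $w\in\R^d$ we write $q[w]$ for the \emph{instantiation}. Unlike
\cite{JK16}, we do not require $w$ to be algebraic. The outlines of~\cite{JK16}
may also contain Boolean guards and algebraic constants. We replace each guard
by a test $0<w_i$ and each irrational constant by $w_i$, with a new placeholder
each time. No instantiation is lost, so we assume this has been done.

Outlines $q_1,\dots,q_l$ of one logic can be merged into an outline
$q_1\oplus\dots\oplus q_l$ of that logic whose instantiations include theirs, up
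to equivalence. To do so, pad the tuples with zeros to a common dimension and
let one new placeholder select the outline to use.

\subsection{Semialgebraic Sets}

A \emph{field formula} is a first-order formula over $(\R,+,\cdot,<)$ with
rational constants. We use the following standard facts~\cite{BCR98,BPR06},
with the convention $\dim\emptyset=-1$.

\begin{fact}\label{fact:tarski}
\begin{enumerate}[(1)]
\item Field formulas admit effective quantifier elimination, and their truth at
  real algebraic points is decidable. From a field formula one can compute the
  dimension of the set it defines and, if that set is nonempty, a point of it
  with algebraic coordinates.
\item The dimension of a semialgebraic set equals that of its Zariski closure.
  The dimension of a finite union is the largest of the dimensions, and a
  semialgebraic map does not increase dimension. A semialgebraic subset of
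  $\R^e$ has dimension $e$ iff it has nonempty interior.
\item In a family of sets given by a field formula, having dimension less than
  $e$ is expressed by a field formula in the parameters.
\end{enumerate}
\end{fact}

\section{Learning Queries with Real Constants}
\label{sec:learn}

We first say what a learning task is.

\begin{definition}
A \emph{specification} $S$ consists of a class $\mathcal D$ of input structures
and a class $\mathcal C$ of input--output pairs. It is given by a program that,
from $n$ and $n'$, produces field formulas for the codes of the members of
$\mathcal D$ of size $n$ and of the pairs in $\mathcal C$ of sizes $n,n'$.

A map $f$ is \emph{correct} on $A$ if $A\notin\mathcal D$ or
$(A,f(A))\in\mathcal C$. It is a \emph{solution} if it is correct on all inputs.
We call $S$ \emph{finite-valued} if for each $A\in\mathcal D$ and each $n'$
there are only finitely many $B$ of size $n'$ with $(A,B)\in\mathcal C$.
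\end{definition}

Two logical forms are of interest. A \emph{separated} specification is a finite
list of pairs $(\Phi_i,\Psi_i)$ of \SOR{} sentences, and requires
$f(A)\models\Psi_i$ whenever $A\models\Phi_i$. These are the unrestricted
specifications of~\cite{JK16}. A \emph{joint} specification requires $f(A)$ to
be an expansion of $A$ satisfying a given \SOR{} sentence, as in the program
synthesis task of \cite[Section~4.4]{JK16}. In both forms the constants are
algebraic. On a universe of fixed size, each quantifier unfolds into a finite
Boolean combination or a finite block of real quantifiers
\cite[Lemmas~2--4]{JK16}. So both forms are specifications in our sense.

For an outline $q$ with $d$ placeholders, define the \emph{version spaces}
\[
 V_n(S,q)=\{w\in\R^d \mid q[w]\text{ is correct on all inputs of size at most }n\}.
\]
They decrease with $n$, and $V_1(S,q)=\R^d$. A field formula for $V_n(S,q)$ can
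be computed from $S$, $q$ and $n$. Indeed, only finitely many input and output
sizes are involved, and for each of them we can unfold the query or its clocked
machine.

\begin{example}\label{ex:count}
Let $S$ require the output ``true'' on every input, and let $q$ output the
truth value of $\sum_x 1<w$. Then $V_n(S,q)=(n,\infty)$ for $n\ge2$. Put $q$
at the head of a list of outlines that covers FFP or existential \SOR. At every
stage the learner of~\cite{JK16} returns some $q[w]$, and this query is wrong
on all sizes $n\ge w$. Since $S$ has a trivial solution, the two real cases of
\cite[Theorem~2]{JK16} fail as stated.
\end{example}

\begin{example}\label{ex:root}
Our running example has bare ordered sets as inputs. Let
$X\subseteq\{2,3,\dots\}$ be decidable in time polynomial in $n$. The joint
specification $\Root(X)$ asks for one real $y$, where $y=2^{1/n}$ if the size
$n$ is in $X$, and $y=0$ otherwise. To express $y^n=2$, guess the function
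$i\mapsto y^{i+1}$. This specification is finite-valued.

Let $q_X$ be the FFP outline that sets $y=w$ if $n\in X$ and $y=0$ otherwise.
If $X=\{m\}$, its version space is $\R$ for $n<m$ and $\{2^{1/m}\}$ for
$n\ge m$. A learner that must answer in finite time cannot wait to see whether
such an $m$ exists.
\end{example}

\subsection{Charts for Version Spaces}

A version space may have empty interior, and then no approximation to a point
of it is safe. We pass to coordinates in which it does have interior.

\begin{definition}
A \emph{chart} $g$ of dimension $e$ in $\R^d$ consists of an index $\iota$ and
polynomials
\[ p(U,Y),\qquad r_1(U,Y),\dots,r_d(U,Y),\qquad s(U),\qquad U=(U_1,\dots,U_e), \]
with real algebraic coefficients. We require $p$ to be irreducible over $\R$
and monic in $Y$, of degree $D\ge\iota\ge1$. Let $\theta(u)$ be the $\iota$-th
smallest distinct real root of $p(u,Y)$. Wherever it exists and $s(u)\ne0$, put
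\[ g(u)=\big(r_1(u,\theta(u)),\dots,r_d(u,\theta(u))\big)/s(u). \]
An \emph{atlas} for a semialgebraic set $V$ of dimension $e\ge0$ is a finite
set of charts of dimension $e$ whose images cover $V$ up to a set of dimension
less than $e$.
\end{definition}

We allow $e=0$, in which case $\R^e$ is a single point.

\begin{lemma}\label{lem:atlas}
From a field formula for a nonempty set $V\subseteq\R^d$ one can compute an
atlas for $V$. If $W\subseteq V$ is semialgebraic and $\dim W=\dim V$, then
$g^{-1}(W)$ has nonempty interior for some chart $g$ of the atlas.
\end{lemma}

\begin{proof}
Let $e=\dim V$. We first allow arbitrary real coefficients. Let $Z$ be an
$e$-dimensional irreducible component of the real Zariski closure of $V$. By
Noether normalization, its coordinate ring is integral over
$\R[u_1,\dots,u_e]$ for some algebraically independent polynomial functions
$u_i$ on $Z$. Some linear combination $y$ of the coordinates generates the
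function field of $Z$ over $\R(u)$. Since $y$ is integral over $\R[u]$, its
minimal polynomial $p$ lies in $\R[U,Y]$, where it is irreducible and monic in
$Y$. Write the $i$-th coordinate as $r_i(u,y)/s(u)$, with a common denominator
$s\neq0$.

Every $w\in Z$ with $s(u(w))\ne0$ lies in the image of one of the charts
obtained by letting $\iota$ range from $1$ to $\deg_Yp$. The remaining points
form a proper algebraic subset of $Z$, which has smaller dimension. Doing this
for each $Z$ gives an atlas with real coefficients.

Once the number of charts, their degrees and their indices are fixed, being an
atlas for $V$ is expressed by a field formula in the coefficients. This uses
Fact~\ref{fact:tarski}(3) and the fact that irreducibility in bounded degree is
first-order. We try all such choices until the formula is satisfiable, and then
compute algebraic coefficients that satisfy it.

For the second claim, $W$ meets the image of some chart $g$ in dimension $e$.
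Hence $g^{-1}(W)\subseteq\R^e$ has dimension $e$.
\end{proof}

We need to hand charts to a machine. For each atlas we compute a real algebraic
number $\gamma$ that generates the field of its coefficients. The \emph{code}
of a chart is a binary string listing $e$, $\iota$ and all coefficients, each
written as a rational polynomial in $\gamma$. The code also contains
quantifier-free formulas that give the sign of a polynomial of degree less than
$D$ at the $\iota$-th real root of a monic polynomial of degree $D$, in terms
of the coefficients of the two. They exist by Fact~\ref{fact:tarski}(1). All
exponents are written in unary. The \emph{size} $|g|$ is the length of the
code, so it bounds all degrees in the chart.

Given the code, $\gamma$ and a point $v$ where $g$ is defined, a machine can do
each of the following in time polynomial in $|g|$: evaluate the chart's
polynomials at $U=v$, add or multiply in $\R[Y]/(p(v,Y))$, and find the sign of
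an element of this ring at $\theta(v)$.

\begin{definition}
A \emph{patch} of $V\subseteq\R^d$ consists of a chart $g$, given by its code
and $\gamma$, a point $u\in\R^e$ and a real $\delta>0$, such that $g$ is
defined on the open cube $u+\delta(0,1)^e$ and maps it into $V$. Its size is
$|g|$.
\end{definition}

\subsection{Storing Version Spaces in Constants}

We start with the effective form of a well-known encoding~\cite{SS94}.

\begin{lemma}\label{lem:advice}
Given a program for binary strings $a_2,a_3,\dots$ and a polynomial bound on
$|a_n|$, one can construct a computable real from which a clocked machine
recovers $a_n$.
\end{lemma}

\begin{proof}
Write $a_2\#a_3\#\cdots$ as a base-$5$ fraction, using the digits $1,2,3$ for
the three symbols. The machine extracts one digit at a time by multiplying by
$5$, comparing and subtracting. Polynomially many digits suffice to reach the
end of $a_n$.
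\end{proof}

Boolean advice alone is not enough. Locating a point of $V_n$ may take more
than polynomially many bits, or an exact algebraic number. The next lemma
supplies both.

\begin{lemma}\label{lem:store}
Suppose we are given $d$ and a program that produces field formulas for
nonempty sets $\R^d\supseteq V_2\supseteq V_3\supseteq\cdots$. One can
construct a tuple $c$ of $(d+1)(2d+3)+1$ computable reals and a clocked machine
$\Dec$ with the following properties.
\begin{enumerate}[(1)]
\item For each $n\ge2$, $\Dec(n,c)$ is either a point of $V_n$ or a patch of
  $V_n$ of size at most $n$.
\item Which case occurs, and the chart in the second case, can be computed from
  $n$ and the given data.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe an infinite computation in rounds $j=1,2,\dots$, which defines the
constants. It uses two kinds of storage.

There are $(d+1)(2d+1)$ \emph{slots}. To \emph{deposit} a real algebraic number
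$\xi$ in round $j$ is to give the next unused slot the value
\[ 2^{-j}\,\frac{\xi}{1+|\xi|}. \]
A slot that is never used has value $0$. There are also $2(d+1)$ binary strings
$\sigma_{b,i}$, for $b\in\{0,1\}$ and $0\le i\le d$, called \emph{streams}.
They start empty and grow only at the end. Round $j$ writes only to the streams
with $b=j\bmod 2$. For a nonempty word $\beta$, let
$I(\beta)=[0.\beta,\ 0.\beta+2^{-|\beta|}]$. Let
$\mu(t)=\frac1{1-t}-\frac1t$, a homeomorphism from $(0,1)$ onto $\R$.

\medskip\noindent\emph{The rounds.}
Put $n_0=1$ and $n_1=2$. Round $j$ begins with $n_j$ known. It computes
$e_j=\dim V_{n_j}$ and proceeds as follows.
\begin{enumerate}[(a)]
\item If $j=1$ or $e_j<e_{j-1}$, compute an atlas for $V_{n_j}$, make it the
  \emph{current} atlas, and deposit its number $\gamma$.
\item If $j\le2$ or $e_j<e_{j-2}$, call the round \emph{exact}. Compute an
  algebraic point of $V_{n_j}$ and deposit its $d$ coordinates.
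\item If the round is not exact, let $e=e_j$. Find a chart $g$ in the current
  atlas and words $\beta_0,\dots,\beta_e$ with $I(\beta_i)\subseteq(0,1)$ such
  that, for all choices of $t_i\in I(\beta_i)$,
  \begin{equation}\label{eq:patch}
    g,\qquad u=(\mu(t_1),\dots,\mu(t_e)),\qquad \delta=\mu(t_0)
  \end{equation}
  is a patch of $V_{n_j}$. Append $\beta_i$ to $\sigma_{j\bmod2,\,i}$ for each
  $i\le e$.
\item Append a $0$ to every stream $\sigma_{j\bmod 2,\,i}$. Let $n_{j+1}$ be
  the least integer greater than $n_j$, than the length of every stream, and
  than the size of every chart computed so far.
\end{enumerate}

The search in (c) terminates. In such a round $e_j=e_{j-1}=e_{j-2}$. So the
current atlas was made in round $j-2$ or earlier, for a superset of $V_{n_j}$
of the same dimension. By Lemma~\ref{lem:atlas}, some $g^{-1}(V_{n_j})$ has
nonempty interior. The pairs $(\delta,u)$ that form a patch with this $g$ then
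contain a nonempty open set. Its preimage under $\mu$, applied in each
coordinate, contains a closed dyadic box. Whether given $g$ and $\beta_i$ are
suitable is decidable by Fact~\ref{fact:tarski}.

There are enough slots. The dimension falls at most $d$ times, so there are at
most $d+1$ atlases and at most $2d+2$ exact rounds. This makes at most
$(d+1)+d(2d+2)=(d+1)(2d+1)$ deposits.

\medskip\noindent\emph{The constants.}
Every stream becomes infinite, and we read it as a binary fraction $c_{b,i}$.
This real is computable by running the rounds. The value of each slot is
computable too. After $j$ rounds, either the slot has been used and its value
is a known algebraic number, or its value is within $2^{-j}$ of $0$. Programs
for all these reals can be written down without running any round.

One further constant holds advice, by Lemma~\ref{lem:advice}. For $n\ge2$ let
$j$ be the round with $n_{j-1}<n\le n_j$. Then $j\le n$ and
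$V_{n_j}\subseteq V_n$. The string $a_n$ says whether round $j$ is exact. If it
is, $a_n$ gives $j$ and the slots used in (b). If it is not, $a_n$ gives the
code of $g$, the slot and the round in which its $\gamma$ was deposited, and
the contents of the streams $\sigma_{j\bmod 2,\,i}$ at the start of round $j$.

In the second case the chart already existed at the end of round $j-2$. So did
those stream contents, because round $j-1$ writes only to the other streams.
By step (d) of round $j-2$, each of these strings is shorter than $n_{j-1}$,
and hence shorter than $n$. Thus $|a_n|$ has an explicit bound that is linear
in $n$. The map $n\mapsto a_n$ is computable, and so is the chart. This
gives~(2).

\medskip\noindent\emph{The machine.}
$\Dec$ first reads $a_n$. To recover a number deposited in round $j'\le n$, it
multiplies the slot by $2^{j'}$ and applies $t\mapsto t/(1-|t|)$. In an exact
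round this yields a point of $V_{n_j}$. Otherwise it yields $\gamma$. In that
case, let $\pi_i$ be the prefix of $\sigma_{j\bmod2,\,i}$ given in $a_n$, and
let $[\pi_i]$ be the integer it represents. For $i\le e$ the machine computes
\[ t_i=2^{|\pi_i|}\,c_{j\bmod2,\,i}-[\pi_i]. \]
This real has a binary expansion starting with $\beta_i$, so
$t_i\in I(\beta_i)$. The machine returns the patch~\eqref{eq:patch}. It never
reads the digits of $\beta_i$ one by one, so their number does not affect its
running time. All steps take time bounded by an explicit polynomial in $n$.
\end{proof}

\begin{example}
We continue Example~\ref{ex:root}. If $X=\{m\}$, the first round $j$ with
$n_j\ge m$ is exact and deposits $2^{1/m}$. If $X$ is empty, no such deposit is
ever made. The program for a slot does not need to know which case holds,
because a late deposit is also a small one.
\end{example}

\subsection{Evaluating a Query on a Patch}

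A deterministic machine cannot in general compute the root $\theta(v)$. It can
follow a computation that uses this root symbolically, but real outputs are
then expressions in $\theta(v)$. We show that when there are only finitely many
possible outputs, the root cancels at some point of a short list.

\begin{lemma}\label{lem:simulate}
Let $M(x,w)$ be a clocked machine, where $x$ codes a structure of size $n$ and
$w\in\R^d$. One can construct a clocked machine $M^*$ and a program that, from
$n$ and a chart $g$ with $|g|\le n$ and dimension $e\le d$, computes a list
$H(n,g)$ of rational points of $(0,1)^e$, such that the following hold.
\begin{enumerate}[(1)]
\item The bit length of $H(n,g)$ is bounded by an explicit polynomial in $n$.
\item Let $(g,u,\delta)$ be a patch, and suppose that $M(x,g(v))$ takes only
  finitely many values as $v$ ranges over $u+\delta(0,1)^e$. Given $x$, the
  patch and $H(n,g)$, the machine $M^*$ returns one of these values.
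\end{enumerate}
\end{lemma}

\begin{proof}
Remove divisions from $M$ by keeping each register as a numerator and a nonzero
denominator. Supply the $i$-th parameter as the pair $(r_i,s)$. The resulting
machine takes at most $T$ steps, with $T$ polynomial in $n$, and returns a list
of pairs $(a_i,b_i)$ standing for the numbers $a_i/b_i$.

\medskip\noindent\emph{One trial.}
Let $v$ be in the cube. A \emph{trial at $v$} runs this machine in the ring
$\R[Y]/(p(v,Y))$, starting from $r_i(v,Y)$ and $s(v)$. Each test is decided by
the sign at $\theta(v)$. The trial takes polynomial time and follows the same
branch as $M(x,g(v))$. It ends with remainders $\bar a_i,\bar b_i$ of degree
less than $D$, where $\bar b_i(\theta(v))\neq0$.

The trial \emph{succeeds} if for every $i$ there is a real $\lambda_i$ with
$\bar a_i=\lambda_i\bar b_i$. This can be checked, and the $\lambda_i$ found,
by dividing coefficients. The list of the $\lambda_i$ is then $M(x,g(v))$. The
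machine $M^*$ makes trials at $u+\delta z$ for $z\in H(n,g)$ and returns the
result of the first successful one, or a fixed structure if there is none.

\medskip\noindent\emph{Generic points.}
Replace $x$ by indeterminates $X$. Along each branch, every register holds a
polynomial in $X,U,Y$ of degree at most $n2^T$. Let $F$ consist of
$\partial p/\partial Y$ and all polynomials tested on some branch. Then
$|F|\le J:=T3^T+1$.

For a polynomial $h$, let $R_h$ be the resultant of $p$ and $h$ with respect to
$Y$. As $p$ is monic, $R_h$ is the product of the values of $h$ at the roots of
$p$, and forming it commutes with substitution for $X$ and $U$. For $h\in F$,
the Sylvester determinant gives $\deg R_h\le E:=2n^22^T$. By Gauss's lemma $p$
is irreducible in $\R(U)[Y]$. Therefore, for $h\in\R[U,Y]$,
\begin{equation}\label{eq:res}
 R_h\text{ is the zero polynomial}\iff p\text{ divides }h\text{ in }\R[U,Y].
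\end{equation}
Call $v$ \emph{generic for $x$} if $R_h(x,v)\ne0$ for every $h\in F$ such that
$R_h(x,U)$ is not the zero polynomial.

We claim that, under the assumption of (2), the trial at a generic point $v$ of
the cube succeeds. Since $p$ does not divide $\partial p/\partial Y$, all
complex roots of $p(v,Y)$ are simple. So $\theta$ is continuous near $v$. Now
consider $h\in F$. If $p$ divides $h(x,U,Y)$, then $h(x,v',\theta(v'))=0$ for
all $v'$ in the cube. If it does not, then $h(x,v,\theta(v))\ne0$ by
\eqref{eq:res} and genericity. In both cases the sign is constant near $v$.

Hence the computation follows one branch for all $v'$ in a ball around $v$. On
this ball each output $a_i/b_i$ is continuous and takes finitely many values,
so it is a constant $\lambda_i$. The polynomial
$h=a_i(x,U,Y)-\lambda_ib_i(x,U,Y)$ vanishes at all the points
$(v',\theta(v'))$. Thus $R_h$ vanishes on the ball and is the zero polynomial.
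By~\eqref{eq:res}, $p$ divides $h$. Substituting $U=v$ gives
$\bar a_i=\lambda_i\bar b_i$, as claimed.

\medskip\noindent\emph{The list.}
It remains to find $H(n,g)$ such that for all $x$, $u$ and $\delta>0$, some
$u+\delta z$ with $z\in H(n,g)$ is generic for $x$. Let $K=2JE$ and
$G=\{\frac1{K+1},\dots,\frac K{K+1}\}^e$, and put
\[ \Bad(x,u,\delta)=\{z\in G\mid u+\delta z\text{ is not generic for }x\}. \]
The polynomial $R_h(x,u+\delta Z)$ in $Z$ is nonzero iff $R_h(x,U)$ is. A
nonzero polynomial of degree at most $E$ vanishes on at most a fraction $E/K$
of $G$~\cite{S80}. So each bad set contains at most half of $G$.

The same bound shows that $R_h(x,u+\delta Z)$ is zero iff it vanishes on all of
$G$. Consequently $\Bad(x,u,\delta)$ is determined by which of the polynomials
\[ R_h(X,U+\Delta z),\qquad h\in F,\ z\in G, \]
vanish at $(X,U,\Delta)=(x,u,\delta)$. Let $\nu$ be the number of these
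variables. Any $m$ polynomials of degree at most $E$ in $\nu$ variables have at
most $(1+mE)^\nu$ zero patterns~\cite{H83,RBG01}. So there are at most
$(1+J|G|E)^\nu$ different bad sets.

Let $t$ be the least integer greater than $\nu\log_2(1+J|G|E)$, and choose $t$
independent uniform points of $G$. The probability that some bad set contains
all of them is less than $1$. A suitable list of length $t$ therefore exists.
Since $\nu$, $\log J$ and $\log E$ are polynomial in $n$, this gives (1).
Suitability of a list is a first-order statement with algebraic coefficients,
so we can find one by exhaustive search.
\end{proof}

\subsection{Synthesis in Finite Time}

We can now treat a single outline.

\begin{theorem}\label{thm:syn}
There is an algorithm that, given a specification $S$ and an FFP or existential
outline $q$ with $d$ placeholders, halts and returns a query $\Syn(S,q)$ of the
same logic. Apart from rationals, this query has at most $(d+1)(2d+3)+2$
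constants, all of them computable reals given by programs.

Suppose that $q$ is existential or that $S$ is finite-valued. For every $N$, if
$V_N(S,q)\ne\emptyset$, then $\Syn(S,q)$ is correct on all inputs of size at
most $N$. In particular, if $q[w]$ is a solution for some $w\in\R^d$, or merely
if all version spaces are nonempty, then $\Syn(S,q)$ is a solution.
\end{theorem}

\begin{proof}
Let $V'_n=V_m(S,q)$, where $m\le n$ is largest such that this set is nonempty.
The sets $V'_n$ are nonempty and decreasing, and we have a program that
produces formulas for them. Apply Lemma~\ref{lem:store} to get $c$ and $\Dec$.
If $V_N(S,q)\ne\emptyset$, then $V'_n=V_n(S,q)$ for all $n\le N$.

Suppose $q$ is existential. Define $w^{(n)}\in V'_n$ as follows. If
$\Dec(n,c)$ is a point, take that point. If it is a patch, take $g(v)$, where
$v$ is the centre of the cube. The condition $w=w^{(n)}$ is an \NPR{} predicate
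with constants $c$. To verify it for a patch, guess a real $\eta$, check that
$Y-\eta$ has sign $0$ at $\theta(v)$, and check that $s(v)w_i=r_i(v,\eta)$ for
each $i$. Fact~\ref{fact:capture} gives an existential formula $\Gamma(w)$ for
this predicate. Replace each defining formula $\varphi$ of $q$ by
$\exists w\,(\Gamma(w)\land\varphi)$, treating the $w_i$ as nullary function
variables. The resulting existential query agrees with $q[w^{(n)}]$ on inputs
of size $n$. So it is correct for $n\le N$.

Suppose $q$ is an FFP outline, and let $M$ be its clocked machine. Let $a_n$ be
the list $H(n,g)$ of Lemma~\ref{lem:simulate} if $\Dec(n,c)$ is a patch with
chart $g$, and the empty string otherwise. By Lemma~\ref{lem:store}(2) and
Lemma~\ref{lem:advice}, one more computable constant holds all the $a_n$. On an
input $x$ of size $n$, our machine runs $\Dec$. If it gets a point $w$, it
returns $M(x,w)$. If it gets a patch, it reads $a_n$ and runs $M^*$. Let
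$\Syn(S,q)$ be the FFP query of this clocked machine.

Let $x$ code a member of $\mathcal D$ of size $n\le N$. For every $w\in V'_n$,
the output $M(x,w)$ is acceptable. The clock bounds the sizes of these outputs.
As $S$ is finite-valued, there are only finitely many of them. Our machine
returns one of them, either directly or by Lemma~\ref{lem:simulate}(2).

In both cases the algorithm only writes down programs and translates machines
into formulas, so it always halts.
\end{proof}

The algorithm does not decide whether the outline is adequate. Its answer is
correct at least as far as any instantiation of the outline is. The proof also
shows that finite-valuedness is unnecessary for deterministic machines that may
extract a real root of a univariate polynomial. One such step computes
$w^{(n)}$.

\subsection{Unrestricted Learning}

A sequence $Q=(q_1,q_2,\dots)$ of outlines \emph{covers} a logic if every query
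of the logic is equivalent to some $q_i[w]$ with $w$ real. The list of all
outlines is an example. A \emph{learner} is an algorithm that, from $S$ and a
stage $l\ge1$, outputs a query $L_l$ with computable constants. It makes a
\emph{mind change} at $l$ if the texts of $L_l$ and $L_{l+1}$ differ.

\begin{theorem}\label{thm:learn}
Let $Q$ be a computable sequence of outlines of one logic, and consider
specifications $S$ of the following kind.
\begin{itemize}
\item If $Q$ covers existential \SOR, then $S$ has a solution in \NPR.
\item If $Q$ covers FFP, then $S$ is finite-valued and has a solution in \PR.
\end{itemize}
The solution may use arbitrary real constants. Let $k$ be the least index such
that $V_n(S,q_k)\ne\emptyset$ for all $n$. The following learners exist, with
hypotheses in the logic of $Q$.
\begin{enumerate}[(1)]
\item A learner for which $L_l$ is a solution for every $l\ge k$.
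\item For every computable, nondecreasing and unbounded $\alpha\colon\N\to\N$,
  a learner that makes at most $\alpha(k)$ mind changes and whose final
  hypothesis is a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:capture} and the covering property, some $q_i[w]$ is a
solution. So $k$ exists.

For (1), put $L_l=\Syn(S,q_1\oplus\dots\oplus q_l)$. If $l\ge k$, all version
spaces of the merged outline are nonempty, and Theorem~\ref{thm:syn} applies.

For (2), and for $t\ge0$, let $m_t$ be the least $m\ge1$ with $\alpha(m)>t$.
Put $\hat q_t=q_1\oplus\dots\oplus q_{m_t}$. Let $t(l)$ be the least $t<l$ with
$V_l(S,\hat q_t)\ne\emptyset$, and let $t(l)=l$ if there is none. The learner
outputs $L_l=\Syn(S,\hat q_{t(l)})$.

The function $t(l)$ is computable, and it is nondecreasing because version
spaces shrink. Since $m_{\alpha(k)}>k$, the outline $\hat q_{\alpha(k)}$
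includes $q_k$, and so $t(l)\le\alpha(k)$ for all $l$. Hence there are at most
$\alpha(k)$ mind changes. If $t$ is the final value, then
$V_l(S,\hat q_t)\neq\emptyset$ for all large $l$, and therefore for all $l$.
By Theorem~\ref{thm:syn}, the final hypothesis is a solution.
\end{proof}

In~\cite{JK16}, the stage from which the learner is correct depends on the
sizes of the counterexamples to wrong hypotheses. In (1) it depends only on a
position in $Q$.

One may prefer hypotheses with algebraic constants, as in~\cite{JK16}. Stop the
construction of Lemma~\ref{lem:store} after round $j$, and cut both advice
constants after size $n_j$. All constants are then algebraic, and the proof of
correctness is unchanged for sizes up to $n_j$. If the learner of (2) does this
with $j=l$, its outline eventually stays fixed and its algebraic parameters
converge to those of a solution.

\section{Applications and Limitations}
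\label{sec:appl}

We first apply Theorem~\ref{thm:syn} to two kinds of task. We then show that
three features of our results for \PR{} cannot be removed.

\subsection{Learning Classifiers and Programs}

A convolutional architecture with shared weights is an outline
\cite[Section~4.3]{JK16}. If its output is a class label, every specification
for it is finite-valued. Suppose that for each $n$ some weights meet the
specification on all inputs of length at most $n$. Theorem~\ref{thm:syn} then
produces one polynomial-time classifier for all lengths. The classifier is an
FFP query, and need not be a network of the given architecture.

Next, let $f\in\PR$ be a function whose graph is given by a specification, for
example by an \SOR{} sentence with algebraic constants. This specification is
finite-valued. Replace the constants of a query for $f$ by placeholders and
apply Theorem~\ref{thm:syn}. It follows that $f$ is computed in polynomial time
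with computable constants. Moreover, the new query is found without any
knowledge of the old constants.

\subsection{Learning with Algebraic Constants}

The remaining results use one observation. On an input without real-valued
functions, every number output by an FFP query with constants $c$ lies in the
field $\Q(c)$.

\begin{proposition}\label{prop:algebraic}
No algorithm achieves the guarantee of Theorem~\ref{thm:syn} for FFP while
returning only algebraic constants, given by minimal polynomials and isolating
intervals. This holds even for outlines with one placeholder that have a
correct algebraic instantiation.
\end{proposition}

\begin{proof}
Given a Turing machine, let $X=\{t+2\}$ if it halts after exactly $t$ steps,
and let $X=\emptyset$ if it does not halt. Membership of $n$ is decidable in
time polynomial in $n$. The outline $q_X$ of Example~\ref{ex:root} has an
algebraic instantiation that solves $\Root(X)$. Run the supposed algorithm, and
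let $B$ be the product of the degrees of the constants it returns. All outputs
of its query have degree at most $B$ over $\Q$. Since $2^{1/n}$ has degree $n$,
the Turing machine halts within $B$ steps or not at all. This would decide the
halting problem.
\end{proof}

\subsection{Learning with Boundedly Many Mind Changes}

The function $\alpha$ in Theorem~\ref{thm:learn} has to be unbounded.

\begin{proposition}\label{prop:changes}
There are no learner and constant $b$ such that, on every finite-valued joint
specification with a solution in \PR, the learner settles on an FFP solution
after at most $b$ mind changes.
\end{proposition}

\begin{proof}
First, $\Root(X)$ has a solution in \PR{} iff $X$ is finite. If $X$ is finite,
use one constant for each element. Conversely, the algebraic numbers in a
finitely generated field $\Q(c)$ form a finite extension of $\Q$, so they have
bounded degree.

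Let $X_i$ be the set of steps $n\ge2$ at which the $i$-th Turing machine prints
an output symbol. The set $\{i\mid X_i\text{ is finite}\}$ is
$\Sigma^0_2$-complete, and so it is not decidable with an oracle for the
halting problem~\cite{S87}. Suppose the learner exists. With that oracle we can
follow it on $\Root(X_i)$ and list its hypotheses through its first $b$ mind
changes, or through all of them if there are fewer. Turn each hypothesis into
an outline by replacing its constants with placeholders. Ask the oracle, for
each outline, whether all its version spaces are nonempty.

If $X_i$ is finite, the final hypothesis is on the list, and some answer is
yes. If some answer is yes, Theorem~\ref{thm:syn} gives a solution in \PR, so
$X_i$ is finite. We have decided finiteness with the oracle, a contradiction.
\end{proof}

\subsection{Learning with Infinitely Many Acceptable Outputs}

Finally, we turn to finite-valuedness. We use Faltings' theorem in the
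following form~\cite{F84}: a smooth projective geometrically irreducible curve
of genus at least $2$, over a finitely generated field of characteristic $0$,
has finitely many points in that field. The Fermat quartic has genus $3$. So
for every finite tuple $c$ of reals, the equation $a^4+b^4=1$ has finitely many
solutions in $\Q(c)$.

\begin{proposition}\label{prop:faltings}
There is a joint specification that has a solution in \PR{} but no FFP solution
with computable constants. Unless $3$-colorability of graphs is in \PR, there
is also a separated specification with this property.
\end{proposition}

\begin{proof}
We use Kleene's computable tree with no computable path. Call
$\beta=\beta_0\dots\beta_{n-1}\in\{0,1\}^n$ \emph{admissible} if, for each
$i<n$, the $i$-th Turing machine on input $i$ does not halt within $n$ steps
with output $\beta_i$. Admissible words of every length exist, their prefixes
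are admissible, and admissibility is decidable in time polynomial in $n$. Put
\[
 C_n=\bigcup_{\beta\in\{0,1\}^n\text{ admissible}}[a_\beta,\ a_\beta+3^{-n}],
 \qquad a_\beta=\sum_{i<n}2\beta_i3^{-i-1}.
\]
The sets $C_n\subseteq[0,1]$ are nonempty, compact and decreasing, so their
intersection $C$ is nonempty. No point of $C$ is computable. Indeed, the
intervals at each level are separated by gaps, so a computable point would give
a computable infinite word all of whose prefixes are admissible. If machine $i$
computed that word, its long prefixes would fail the condition at $i$.

Let $\Theta$ say, of a structure of size $n$ with two real values $a$ and $b$,
that
\[ a\in C_n\quad\text{and}\quad a^4+b^4=1. \]
By Fact~\ref{fact:capture}, this is an \SOR{} sentence with rational constants.
The joint specification asks us to expand a bare ordered set to a model of
$\Theta$. Fix $a^*\in C$ and $b^*=(1-(a^*)^4)^{1/4}$. The query that always
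outputs these two constants is a solution.

Suppose that an FFP solution has computable constants $c$. Its outputs $(a,b)$
are points of the quartic over $\Q(c)$, and there are finitely many of these.
So one value $a$ occurs at infinitely many sizes, and $a\in C$. But
$a\in\Q(c)$ is computable, a contradiction.

For the second claim, let $\Phi$ define $3$-colorability. Let
$\Psi=\Phi\land\Theta$, on graphs with two real values, and take the pairs
$(\Phi,\Psi)$ and $(\lnot\Phi,\lnot\Psi)$. Adding $a^*$ and $b^*$ to the input
graph is a solution. Suppose that $f$ is an FFP solution with computable
constants $c$. None of the finitely many points $(a,b)$ of the quartic over
$\Q(c)$ has $a\in C$. So there is an $m$ such that none has $a\in C_m$. A graph
$A$ is therefore $3$-colorable iff $f(A)$ has size less than $m$ and satisfies
$\Psi$. On structures of bounded size, $\Psi$ can be checked in constant time
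by quantifier elimination. This puts $3$-colorability in \PR.
\end{proof}

Thus, on general joint specifications, no learner has the guarantee
of~\cite{JK16} for \PR, however it searches. There may be nothing correct for
it to output.

\section{Conclusions and Future Work}

We have shown that, for a given outline over the reals, learning in the limit
can be replaced by synthesis in finite time. For the whole of \NPR, and for
finite-valued tasks in \PR, this yields an explicit stage of correctness or an
arbitrarily slowly growing number of mind changes. For \PR, synthesis needs
non-algebraic constants, the mind-change bound cannot be constant, and
finite-valuedness cannot be dropped.

Several questions remain. Our queries use $O(d^2)$ constants for an outline
with $d$ placeholders, and we do not know whether $O(d)$ suffice. The
obstruction in Proposition~\ref{prop:faltings} comes from a curve, so it would
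be interesting to settle the case of convex sets of acceptable outputs, which
includes regression up to a tolerance. We also do not know whether every
finite-valued logical specification with a solution in \PR{} has one with
algebraic constants. Proposition~\ref{prop:algebraic} shows only that such a
solution cannot be found in finite time.

\begin{thebibliography}{99}

\bibitem{ACGJ26} S.~Akshay, S.~Chakraborty, R.~Govind and A.~R. Joshi.
Program synthesis for non-linear real arithmetic: going beyond realizability.
arXiv:2605.24263, 2026.

\bibitem{BF72} J.~M. Barzdin and R.~V. Freivalds.
On the prediction of general recursive functions.
\emph{Soviet Mathematics Doklady} 13, 1972.

\bibitem{BPR06} S.~Basu, R.~Pollack and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

\bibitem{BMM00} S.~Ben-David, K.~Meer and C.~Michaux.
A note on non-complete problems in \NPR.
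\emph{Journal of Complexity} 16, 2000.

\bibitem{BM26} M.~Benedikt and A.~Mansutti.
How (and when) can you fit examples to logic-based hypothesis classes over
infinite structures? arXiv:2606.01107, 2026.

\bibitem{BCSS98} L.~Blum, F.~Cucker, M.~Shub and S.~Smale.
\emph{Complexity and Real Computation}. Springer, 1998.

\bibitem{BCR98} J.~Bochnak, M.~Coste and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CK99} O.~Chapuis and P.~Koiran.
Saturation and stability in the theory of computation over the reals.
\emph{Annals of Pure and Applied Logic} 99, 1999.

\bibitem{E62} P.~Erd\H{o}s.
Representations of real numbers as sums and products of Liouville numbers.
\emph{Michigan Mathematical Journal} 9, 1962.

\bibitem{F84} G.~Faltings. Complements to Mordell.
In G.~Faltings and G.~W\"ustholz, editors, \emph{Rational Points}, Chapter~VI.
Vieweg, 1984.

\bibitem{G67} E.~M. Gold. Language identification in the limit.
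\emph{Information and Control} 10, 1967.

\bibitem{GM96} E.~Gr\"adel and K.~Meer.
Descriptive complexity theory over the real numbers.
In \emph{The Mathematics of Numerical Analysis}, Lectures in Applied
Mathematics 32. AMS, 1996.

\bibitem{H83} J.~Heintz.
Definability and fast quantifier elimination in algebraically closed fields.
\emph{Theoretical Computer Science} 24, 1983.

\bibitem{HS80} J.~Heintz and C.-P. Schnorr.
Testing polynomials which are easy to compute. In \emph{Proc.\ STOC}, 1980.

\bibitem{JS17} S.~Jha and S.~A. Seshia.
A theory of formal synthesis via inductive learning.
\emph{Acta Informatica} 54, 2017.

\bibitem{JK16} C.~Jordan and \L.~Kaiser.
Machine learning with guarantees using descriptive complexity and SMT solvers.
arXiv:1609.02664, 2016.

\bibitem{K97} P.~Koiran.
Elimination of constants from machines over algebraically closed fields.
\emph{Journal of Complexity} 13, 1997.

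\bibitem{KM22} P.~Krogmeier and P.~Madhusudan.
Learning formulas in finite variable logics. In \emph{Proc.\ POPL}, 2022.

\bibitem{LMN16} C.~L\"oding, P.~Madhusudan and D.~Neider.
Abstract learning frameworks for synthesis. In \emph{Proc.\ TACAS}, 2016.

\bibitem{M94} C.~Michaux.
$\mathrm P\ne\mathrm{NP}$ over the nonstandard reals implies
$\mathrm P\ne\mathrm{NP}$ over $\R$.
\emph{Theoretical Computer Science} 133, 1994.

\bibitem{RBG01} L.~R\'onyai, L.~Babai and M.~K. Ganapathy.
On the number of zero-patterns of a sequence of polynomials.
\emph{Journal of the American Mathematical Society} 14, 2001.

\bibitem{S80} J.~T. Schwartz.
Fast probabilistic algorithms for verification of polynomial identities.
\emph{Journal of the ACM} 27, 1980.

\bibitem{SS94} H.~T. Siegelmann and E.~D. Sontag.
Analog computation via neural networks.
\emph{Theoretical Computer Science} 131, 1994.

\bibitem{S87} R.~I. Soare.
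\emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}

\end{document}
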